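# Flow-Based Time Series Generation without Universal Approximation: A Short Proof and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching is a common alternative to auto-regressive forecasting. Long, Song and Yang proposed a theory for it, whose main theorem says that a Diffusion Transformer (DiT) can make a polynomial-regularized flow matching loss arbitrarily small. Their argument rests on polynomial approximation, kernel regression and the universal approximation theorem for transformers. We show that none of the three is needed, and we examine their other two guarantees.

- **Approximation.** We give a self-contained proof of about one page. The velocity is essentially affine in the state, and two ReLUs can switch an affine update on at a given time. Only time is discretized.
- **Generalization.** The stated bound is false. On a data set of two series, no predictor satisfies it.
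- **Efficiency.** The stated bound is false when the terminal noise level is positive, for every network and every number of steps.

## 1 Introduction

Generative models based on flow matching [LCB+23] learn a vector field by regressing on the velocity of a path that starts from noise. For time series, the field also receives the observed part of the series, and it is often represented by a DiT [PX23]. A basic question is whether this architecture can fit the regression target.

Long, Song and Yang [LSY25] study this question for a path regularized by a polynomial basis. Their Main Theorem I (Theorem 5.8, formally Theorem C.1) states that transformers with two heads, head size one and four hidden units reach arbitrarily small loss. Their proof predicts the output series by a kernel estimator, which is controlled through a Gaussian tail bound and a polynomial approximation theorem [GDE+20]. It then invokes the universality theorem of Yun et al. [YBR+20], which contains the entire construction of the network.

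That argument also needs two repairs. First, it uses the theorem of [YBR+20] as a uniform bound, for one token and an unbounded target. The theorem gives an $L^p$ bound, for at least two tokens and a compactly supported target. Second, the field being approximated is obtained by identifying the initial noise with the current state, so in general it is not the velocity of the path.

In this work, we build the network directly. In each eigendirection of the flow, the velocity is an affine function of one coordinate at all times but at most one. We freeze this function on short time intervals and obtain affine maps $A_1,A_2,\dots$. Block $k$ applies $A_k\circ A_{k-1}^{-1}$ if the $k$-th interval has begun and does nothing otherwise, so the composition telescopes to the correct map. Our results have three parts:

- *Approximation.* Theorem 5.4 is Main Theorem I. Its proof uses Lemmas 4.3 and 5.3, which need only a scalar linear ODE and dominated convergence. It holds with probability one, for every polynomial order, and with two hidden units per block.
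- *Generalization.* Theorem 6.1 refutes Main Theorem II of [LSY25] as stated.
- *Efficiency.* Theorem 7.1 refutes Main Theorem III of [LSY25] as stated.

The last two parts explain why we prove only the first of the three theorems. They play no role in its proof.

**Roadmap.** Section 2 discusses earlier work. Section 3 fixes the data model, and Section 4 solves the flow. Section 5 proves the main theorem. Sections 6 and 7 give the counterexamples, and Section 8 concludes.

## 2 Related Work

Three lines of work are close to ours.

**Flow Matching.** The model and the statement of the main theorem are due to [LSY25], and we know of no other proof of it. The fact that a Gaussian conditional path has an affine velocity field is due to Lipman et al. [LCB+23, Theorem 3]. Lemma 4.3 is their formula in each eigendirection, with a standard ridge term for the case where the variance vanishes.

**Universality of Transformers.** Yun et al. [YBR+20] quantize the input, give every grid point a unique code through attention, and look up the output. Later proofs need only one attention layer [KS24, ADTK23], which may be a plain average [JLS+25]. These results concern compact domains. De Feo [dF26] treats arbitrary finite measures by enlarging the embedding dimension and transferring the classical universality theorem for shallow networks. Our main proof neither uses nor reproves a universality theorem. It has no spatial grid, no coding step and no truncation of Gaussian tails.

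**Narrow Residual Networks.** With its attention switched off, a one-token transformer is a residual network. Such networks are universal even with one hidden unit per block [LJ18, ZZY26]. Using a ReLU layer to move one half-space while freezing the other is a known technique [LJ18, RZ23]. Gating by a difference of ReLUs with a large offset is folklore; see [SK26, Appendix H] for a recent use. Our contribution is the observation that a telescoping chain of such gates already proves the theorem.

## 3 Preliminary

Section 3.1 lists the notation, Section 3.2 recalls the data model of [LSY25], and Section 3.3 recalls its polynomial basis.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\phi(r)=\max\{r,0\}$. A prime denotes the derivative in $t$. The pseudoinverse of $G$ is $G^\dagger$, and it satisfies $G^\top GG^\dagger=G^\top$. A step function on $[0,T]$ is constant on each piece of a finite partition into intervals.

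### 3.2 Problem Definition: Data Model

**Definition 3.1** (Data model). The data set $\mathcal D\subset\mathbb R^N$ is finite. Each $f\in\mathcal D$ has entries $f_\tau=g(\tau\Delta)+\xi_\tau$ for $\tau\in[N]$. Here $\Delta>0$, the signal $g$ of the series is $L_0$-Lipschitz with samples of size $O(\sqrt N)$, and all noise variables are independent $\mathcal N(0,v)$ with $v>0$. A fixed partition $[N]=\mathcal I_x\cup\mathcal I_y$ into nonempty sets splits $f$ into an input $f_x\in\mathbb R^{N_x}$ and an output $f_y\in\mathbb R^{N_y}$.

Since the noise has a density, **the inputs $f_x$ are pairwise distinct with probability one**. Apart from the finiteness of $\mathcal D$, the main proof uses nothing else about the data.

### 3.3 Polynomial Basis

**Definition 3.2** (Basis matrix). The columns of $P\in\mathbb R^{N\times n}$ are orthogonal polynomials of degrees $0,\dots,n-1$, evaluated at the sample points. The matrix $G\in\mathbb R^{N_y\times n}$ consists of the rows of $P$ indexed by $\mathcal I_y$.

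The main proof works for an arbitrary matrix $G$.

## 4 Flow Matching for Time Series Generation

Section 4.1 defines the flow. Section 4.2 defines the loss and approximates the velocity by affine maps.

### 4.1 Conditional Flow with Polynomial Regularity

**Definition 4.1** (Conditional flow). Let $G$ be as in Definition 3.2. Let $\alpha\in(0,1)$, $\sigma_{\min}\in[0,1]$ and $c:=1-\sigma_{\min}$. For $f\in\mathcal D$ and $z\sim\mathcal N(0,I_{N_y})$, set
$$
\psi_t:=\sigma_tz+\mu_t,\qquad \sigma_t:=1-ct,\qquad \mu_t'=\alpha GG^\top(GG^\dagger\psi_t-f_y),\qquad \mu_0=0 .
$$

These are Definitions 4.2–4.4 of [LSY25]. The condition $\mu_0=0$ expresses their requirement that $\psi_0$ be standard Gaussian, and it determines the flow.

### 4.2 Training Objective with Polynomial Regularity

**Definition 4.2** (Training objective). Let $T>0$. Draw $t$ uniformly from $[0,T]$, $f$ uniformly from $\mathcal D$, and $z\sim\mathcal N(0,I_{N_y})$, independently. The loss of a model $F_\theta$ is
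$$
\mathcal L(\theta):=\mathbb E_{z,t,f}\big[\|F_\theta(\psi_t,f_x,t)-\psi_t'\|_2^2\big].
$$

The first half of the proof reduces the velocity to finitely many affine maps of one variable.

**Lemma 4.3** (Affine velocity). *Let $\psi_t$ be as in Definition 4.1. Let $q$ be a unit eigenvector of $GG^\top$, let $p_t:=\langle q,\psi_t\rangle$, and let $\epsilon>0$. Then $p_t$ and $p_t'$ are square integrable. Moreover, there are $a,b:[0,T]\times\mathcal D\to\mathbb R$, both step functions of $t$ and with $a$ nowhere zero, such that*
$$
\mathbb E_{z,t,f}\big[(a(t,f)\,p_t+b(t,f)-p_t')^2\big]<\epsilon .
$$

*Proof.* Write $\alpha GG^\top q=\kappa q$, $\zeta:=\langle q,z\rangle$ and $y:=\langle q,f_y\rangle$. Since $G^\top GG^\dagger=G^\top$, Definition 4.1 gives
$$
p_t'=\kappa(p_t-y)-c\zeta,\qquad p_0=\zeta .
$$
The solution is
$$
p_t=\beta_t\zeta+m_t,\qquad \beta_t:=1+(\kappa-c)\int_0^te^{\kappa r}\,\mathrm dr,\qquad m_t:=(1-e^{\kappa t})\,y,
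$$
because $\beta_t'=(\kappa-c)e^{\kappa t}=\kappa\beta_t-c$ and $m_t'=\kappa(m_t-y)$. These coefficients and their derivatives are bounded on $[0,T]\times\mathcal D$, which gives square integrability. Also, $\beta$ is either identically $1$ or strictly monotone, so it has at most one zero.

For $\eta>0$, put $a:=\beta_t\beta_t'/(\beta_t^2+\eta)$ and $b:=m_t'-am_t$. Then
$$
ap_t+b-p_t'=(a\beta_t-\beta_t')\,\zeta=-\frac{\eta}{\beta_t^2+\eta}\,\beta_t'\,\zeta,
$$
where the first step uses the choice of $b$ and the second the choice of $a$. The right side is bounded in absolute value by $|\beta_t'\zeta|$, and it tends to $0$ as $\eta\to0$ whenever $\beta_t\ne0$. By dominated convergence, its mean square is below $\epsilon$ for some $\eta$.

As $p_t$ is square integrable, this strict inequality survives any small enough uniform change of $a$ and $b$. Both are continuous in $t$, so we may replace them by uniformly close step functions with nonzero values. ∎

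## 5 Approximation

Section 5.1 recalls the architecture. Section 5.2 constructs the network, and Section 5.3 proves the main theorem.

### 5.1 Diffusion Transformer (DiT)

**Definition 5.1** (Transformer network). A block is a map $\mathsf{FF}\circ\mathsf{Attn}$ on $\mathbb R^{L\times d}$, where
$$
\begin{aligned}
\mathsf{Attn}(X)&:=X+\sum_{i=1}^h\mathsf{Softmax}\big(XW_Q^i{W_K^i}^\top X^\top\big)\,XW_V^i{W_O^i}^\top,\\
\mathsf{FF}(X)&:=X+\phi\big(XW_1+\mathbf 1_Lb_1^\top\big)W_2^\top+\mathbf 1_Lb_2^\top .
\end{aligned}
$$
The attention weights lie in $\mathbb R^{d\times m}$, and $W_1,W_2\in\mathbb R^{d\times r}$. A member of $\mathcal T_P^{h,m,r}$ adds a positional embedding $E\in\mathbb R^{L\times d}$ and then applies finitely many blocks.

**Definition 5.2** (DiT model). The reshape layer $R$ writes its input as one token, $R(x,f_x,t):=[x^\top,f_x^\top,t]\in\mathbb R^{1\times(N+1)}$. For a transformer $f_{\mathcal T}$ with parameters $\theta$, the vector $F_\theta(x,f_x,t)$ consists of the first $N_y$ entries of $f_{\mathcal T}(R(x,f_x,t))$.

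The one-token reshape is the one chosen in the proof of [LSY25, Theorem C.1], where the restriction to $N_y$ output entries is implicit. Appendix A shows that the theorem also holds for every other shape.

### 5.2 Basic Tool: A Chain of Gates

The second half of the proof implements the affine maps.

**Lemma 5.3** (Chain of gates). *Suppose that the inputs $f_x$ are pairwise distinct. Let $q$, $a$ and $b$ be as in Lemma 4.3. For each $K>0$ there is a composition of blocks, with two hidden units each, whose only effect on the token $[x^\top,f_x^\top,t]$ is to replace the component $p=\langle q,x\rangle$ of $x$ by a value $H_K(p,f_x,t)$. This value satisfies:*

- **Domination.** $|H_K(p,f_x,t)|\le C(1+|p|)$ *for a constant $C$ independent of $K$.*
- **Convergence.** $H_K(p,f_x,t)\to a(t,f)\,p+b(t,f)$ *as $K\to\infty$, for all $p\in\mathbb R$, all $f\in\mathcal D$, and all $t\in[0,T]$ outside a fixed finite set.*

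*Proof.* We first lay the time intervals of all the series on one line. Take a vector $w$ that is orthogonal to no difference of two distinct inputs, and scale it so that the numbers $\langle w,f_x\rangle$ are more than $T$ apart. The clock
$$
s:=t+\langle w,f_x\rangle
$$
then ranges over disjoint intervals for different series. Hence there are points $s_1<\dots<s_{M+1}$, with $s$ always in $[s_1,s_{M+1}]$, and invertible affine maps $A_1,\dots,A_M$ of $\mathbb R$ such that
$$
a(t,f)\,p+b(t,f)=A_k(p)\qquad\text{whenever } s_k<s<s_{k+1}.
$$
On the gaps between series we take the identity map. Let $A_0$ also be the identity, and set $u_j(p):=A_j(A_{j-1}^{-1}(p))-p$. For $j=1,\dots,M$, block $j$ performs
$$
p\ \leftarrow\ p+\phi\big(u_j(p)+K(s-s_j)\big)-\phi\big(K(s-s_j)\big). \tag{1}
$$
Both arguments of $\phi$ are affine in the token. So (1) is a block with zero attention weights, $b_2=0$, and two hidden units whose columns in $W_2$ are $\pm[q^\top,0,\dots,0]^\top$.

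**Proof of domination.** Since $\phi$ is $1$-Lipschitz, the increment in (1) has size at most $|u_j(p)|\le C_j(1+|p|)$, where $C_j$ depends only on $u_j$. Thus $C:=\prod_j(1+C_j)$ works.

**Proof of convergence.** Once $K|s-s_j|\ge|u_j(p)|$, the increment in (1) equals $u_j(p)$ if $s>s_j$, and it equals $0$ if $s<s_j$. Fix an input with $s_k<s<s_{k+1}$. For all large $K$, the first $k$ blocks therefore send
$$
p\mapsto A_1(p)\mapsto A_2(p)\mapsto\dots\mapsto A_k(p),
$$
and the remaining blocks do nothing. Only finitely many pairs $(t,f)$ have $s\in\{s_1,\dots,s_{M+1}\}$. ∎

### 5.3 Main Theorem: Approximation

**Theorem 5.4** (Main Theorem I of [LSY25]). *Let $\mathcal D$ be as in Definition 3.1, $\mathcal L$ as in Definition 4.2, and $F_\theta$ as in Definition 5.2. With probability one over $\mathcal D$, for every polynomial order $n$ and every $\epsilon>0$, some transformer $f_{\mathcal T}\in\mathcal T_P^{2,1,4}$ achieves $\mathcal L(\theta)\le\epsilon$.*

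*Proof.* Fix $\mathcal D$ with pairwise distinct inputs. Let $q_1,\dots,q_{N_y}$ be an orthonormal eigenbasis of $GG^\top$, and put $p_{i,t}:=\langle q_i,\psi_t\rangle$. For each $i$, apply Lemma 4.3 to $q_i$ with error $\epsilon/N_y$, and let $H_K^i$ be the chain given by Lemma 5.3.

Stack these $N_y$ chains, with $E=0$ and all unused weights equal to zero. Chain $i$ reads only $\langle q_i,x\rangle$, $f_x$ and $t$, and the other chains leave these unchanged. Therefore, for large $K$,
$$
\mathcal L(\theta)=\sum_{i=1}^{N_y}\mathbb E\big[(H_K^i(p_{i,t},f_x,t)-p_{i,t}')^2\big]<N_y\cdot\frac{\epsilon}{N_y}=\epsilon,
$$
where the first step uses orthonormality, and the second uses the two lemmas and dominated convergence with the integrable bound $(C(1+|p_{i,t}|)+|p_{i,t}'|)^2$. ∎

Like the small-bandwidth kernel estimator of [LSY25], this network recognizes each training series from its input. The next section turns to new data.

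## 6 Generalization

Main Theorem II of [LSY25] (Theorem 6.4) concerns a copy $\widetilde f$ of each $f\in\mathcal D$, with the same signal and fresh noise. Let $x_1$ be the output of their $T$-step sampler on input $\widetilde f_x$. The claim is that for all $\delta\in(0,0.1)$ and $\epsilon_0>0$, some transformer satisfies
$$
\lim_{T\to\infty}\mathbb E\big[\|x_1-\widetilde f_y\|_2^2\big]\le\epsilon_0+\epsilon_1,\qquad
\epsilon_1:=O\Big(\frac{\sqrt{N_yv\log(N/\delta)}\,e^{O(nN)}}{\lambda_{\min}(P)}+\frac{N^{1.5}L_0}{\sqrt n}\Big)^2,
$$
with probability at least $1-\delta$. Here $\lambda_{\min}$ is the least singular value, and [LSY25] writes $L$ for the Lipschitz constant $L_0$.

The obstruction is that two signals can agree on $\mathcal I_x$ and then separate. It does not depend on the sampler.

**Theorem 6.1** (Informal version of Theorem B.1). *Whatever the constants in $\epsilon_1$, there is an instance with two series on which every predictor violates this bound with probability at least $1/2$.*

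## 7 Efficiency

Main Theorem III of [LSY25] (Theorem 7.7) concerns the objective and iteration of their Definitions 7.2 and 7.3:
$$
u(w):=\mathbb E_f\big[\|Gw-f_y\|_2^2\big],\qquad
w_t=w_{t-1}-G^\dagger\Big(T\,F_\theta\big(Gw_{t-1},f_x,\tfrac{t-1}{T}\big)+\sigma_{t/T}\,z_t\Big). \tag{2}
$$
Here $t\in[T]$, and each $z_t$ is a fresh standard Gaussian vector. Those definitions print $P$ in place of $G$, but the dimensions require $G$, and their proofs compute the gradient with $G$. The claim is that $\min_{t\in[T]}\mathbb E[\|\nabla u(w_t)\|_2^2]\le\epsilon$ for a suitable $T$.

The obstruction is the noise added in each step.

**Theorem 7.1** (Informal version of Theorem B.2). *If $\sigma_{\min}>0$, this minimum has a positive lower bound that depends neither on the network nor on $T$.*

## 8 Conclusion

The approximation theorem of [LSY25] follows from two elementary facts. The velocity is essentially affine in each eigendirection, and a chain of two-ReLU gates selects the right affine map for each time and series. The polynomial order and the smoothness of the signals play no role. The other two guarantees need to be modified. A generalization bound must account for signals that agree on the observed window, and a convergence bound must account for the terminal noise.

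## Appendix

**Roadmap.** Section A extends Theorem 5.4 to all reshape layers. Section B proves the two counterexamples. Neither is used in the proof of Theorem 5.4.

## A Other Reshape Layers

The proof in [LSY25] chooses the shape of $R$. Here we show that the shape may also be prescribed in advance. The argument is a compressed form of the quantize, code and look up scheme of [YBR+20], with averaging attention as in [ADTK23, JLS+25]. All blocks have $(h,m,r)=(2,1,4)$.

**Lemma A.1** (Lookup). *Let $J_1,\dots,J_M$ be disjoint compact intervals, possibly points, and let $y_1,\dots,y_M\in[-B,B]$. Some composition of blocks applies to every entry a function $\rho:\mathbb R\to[-B,B]$ that equals $y_k$ on $J_k$ for each $k$.*

*Proof.* Suppose a scalar map differs from the identity by a constant plus a combination of four ReLUs. Then $d$ blocks apply it to every entry, one block per column. We compose maps of this kind.

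First translate all the intervals into $(B,\infty)$, and enlarge them slightly to disjoint open intervals inside $(B,\infty)$. For each $k$, apply the continuous map that equals $y_k$ on the translated $J_k$, is the identity outside its enlargement, and is affine on the two margins. Its difference from the identity has compact support and at most four kinks, so it is a combination of four ReLUs. This map fixes $[-B,B]$ and the other intervals pointwise. Finally, apply the clipping map $s\mapsto s-\phi(s-B)+\phi(-s-B)$. ∎

**Theorem A.2.** *Theorem 5.4 remains true if the following conditions replace Definition 5.2:*

- *$R$ places the $N+1$ inputs in distinct entries of an $L\times d$ matrix, with zeros in any remaining entries.*
- *$F_\theta$ reads $N_y$ fixed distinct entries of the output.*

*Proof.* Index the entries by $i\in[D]$, where $D:=Ld$, and let $X:=R(\psi_t,f_x,t)$. Since $f_x$ determines $f$, Lemma 4.3 applied to an orthonormal eigenbasis gives a Borel map $V:\mathbb R^D\to\mathbb R^D$ with $\mathbb E[\|V(X)\|_2^2]<\infty$ whose read-out entries have loss below $\epsilon$. It suffices to approximate $V(X)$ arbitrarily well in mean square.

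Compactly supported continuous functions are dense in $L^2$ of every Borel probability measure on $\mathbb R^D$ [Fol99, Theorem 7.8 and Proposition 7.9]. So we may assume that $V$ is uniformly continuous, with entries in some $[-B,B]$.

Fix $\eta>0$. Choose disjoint compact intervals $J_1,\dots,J_M$ of length at most $\eta$ whose union contains all entries of $X$ with probability at least $1-\eta$. To obtain them, cut a long interval at points that are atoms of no entry, and delete small neighborhoods of the cuts. Choose the positional embedding $E$ so that the $DM$ intervals $J_k+E_i$ are disjoint.

By Lemma A.1, send $J_k+E_i$ to $3^{iM+k}$. Then apply one attention head with $W_Q=W_K=0$, $W_V=L\mathbf 1_d$ and $W_O=\mathbf 1_d$, which adds the sum of all entries to each entry. If $X$ lies in the box $J_{k_1}\times\dots\times J_{k_D}$, entry $i$ now equals
$$
3^{iM+k_i}+\sum_{j=1}^D3^{jM+k_j}.
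$$
The nonzero ternary digits of this number determine the box, and the digit $2$ determines $i$. By Lemma A.1 again, send this number to the value of $V_i$ at the center of the box, keeping all outputs in $[-B,B]$.

The mean square error is at most
$$
\sup_{\|Y-Z\|_\infty\le\eta}\|V(Y)-V(Z)\|_2^2+4DB^2\eta,
$$
which tends to $0$ with $\eta$. ∎

## B Missing Proofs

Section B.1 treats generalization, and Section B.2 treats efficiency.

### B.1 Generalization

We use the standard two-point argument of Le Cam.

**Theorem B.1** (Formal version of Theorem 6.1). *Assume the following:*

- *For an integer $k\ge2$, we have $N=n=k^4$, $N_y=k^3$, $\mathcal I_x=[N_x]$, $\Delta=1$ and $L_0=1/N$.*
- *$P$ has orthonormal columns.*
- *$\mathcal D$ has two series, with signals $g_\pm(s):=\pm\phi(s-N_x)/N$.*
- *For each $T$, the output $x_1$ is any randomized function of $\widetilde f_x$, which may depend on $\mathcal D$.*

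*Then for every $v>0$, with probability at least $1/2$ over the fresh noise,*
$$
\limsup_{T\to\infty}\mathbb E\big[\|x_1-\widetilde f_y\|_2^2\big]\ge k/6 .
$$
*For $\epsilon_0=1$, large $k$ and then small $v$, this exceeds $\epsilon_0+\epsilon_1$.*

*Proof.* Fix $\mathcal D$. Both signals vanish on $\mathcal I_x$. On $\mathcal I_y$ they equal $\pm\gamma$, where $\gamma:=(1,\dots,N_y)^\top/N$ satisfies
$$
\|\gamma\|_2^2\ge\frac{N_y^3}{3N^2}=\frac k3 .
$$
For a noise vector $\xi\in\mathbb R^N$, the limiting errors on the two series are
$$
e_\pm(\xi):=\limsup_{T\to\infty}\mathbb E\big[\|x_1(\xi_x)-\xi_y\mp\gamma\|_2^2\big],
$$
where the expectation is over the randomness of the predictor. The parallelogram law gives $e_+(\xi)+e_-(\xi)\ge2\|\gamma\|_2^2$ for every $\xi$. So one of the two events $e_\pm(\xi)\ge k/3$ has probability at least $1/2$. The corresponding series has weight $1/2$ in $\mathcal D$, which gives the lower bound.

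Finally, $N^{1.5}L_0/\sqrt n=1$, and the other term in $\epsilon_1$ tends to $0$ with $v$ for fixed $k$. Thus, for small enough $v$, the quantity $\epsilon_1$ is bounded by a constant independent of $k$. ∎

### B.2 Efficiency

**Theorem B.2** (Formal version of Theorem 7.1). *Assume the following:*

- *$u$ and $w_t$ are given by (2), with any model $F_\theta$ and any integer $T\ge1$.*
- *$\sigma_{\min}\in(0,1]$.*
- *The degree-zero column of $P$ is the all-ones vector.*

*Then $\mathbb E[\|\nabla u(w_t)\|_2^2]\ge4N_y\sigma_{\min}^2$ for every $t\in[T]$.*

*Proof.* We have $\nabla u(w)=2G^\top(Gw-\mathbb E[f_y])$. By (2) and $G^\top GG^\dagger=G^\top$, we can write $\nabla u(w_t)=U-2\sigma_{t/T}G^\top z_t$ with $U$ independent of $z_t$. Hence
$$
\mathbb E\big[\|\nabla u(w_t)\|_2^2\big]=\mathbb E\big[\|U\|_2^2\big]+4\sigma_{t/T}^2\|G\|_F^2\ge4N_y\sigma_{\min}^2,
$$
where the first step conditions on $U$, and the second uses $\sigma_{t/T}\ge\sigma_{\min}$ and the all-ones column of $G$. ∎

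The hypothesis $n=\Omega\big(\epsilon^{-1}N(L_0+\sqrt{v\log(N/\delta)}/\Delta)\big)$ of [LSY25, Theorem 7.7] holds whenever $L_0$ and $v$ are small enough. That theorem therefore fails for every $\epsilon<4N_y\sigma_{\min}^2$.
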